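# Existence and Regularity of Principal Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does every distribution in three dimensions have a principal surface, that is, a smooth surface each point of which is the mean of the data projecting onto it? We show that it does whenever it has finite variance and its density is continuous and positive on a convex domain. The surface is embedded and of class $C^{1,\alpha}$, and may have several components. No symmetry or concavity is needed. In $\mathbb R^d$ the same construction gives a self-consistent hypersurface whose singular set has Hausdorff dimension at most $d-4$. The proof rests on a monotonicity formula for self-consistent sets and on a two-point inequality that makes every singular cone in three variables unstable.

**Keywords:** principal surfaces, self-consistency, manifold learning, dimension reduction.

## 1. Introduction

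Principal curves and surfaces, introduced by Hastie (1984) and Hastie and Stuetzle (1989), are among the oldest models of nonlinear dimension reduction. A data point is encoded by its nearest point on a surface, and decoding by conditional expectation is required to return that same point. This property is called *self-consistency*.

Hastie and Stuetzle asked which distributions have such objects. For surfaces, the classical examples come from symmetry: principal planes of elliptical laws, and spheres for rotation-invariant laws. A direct minimization cannot work, because the mean squared distance is driven to zero by surfaces that fill space. Nor does self-consistency imply smoothness: two perpendicular planes through the origin are self-consistent for the standard Gaussian. One must therefore select a critical point and prove that it has no crossings, edges or conical points.

We select the zero set of a centered $1$-Lipschitz function of maximal variance. Its self-consistency follows quickly from optimal transport. The main work concerns its regularity, and there we have three findings.

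*First,* self-consistent sets obey a monotonicity formula. The monotone quantity is the normalized volume of a sublevel set of the convex potential of the projection. It is constant only on cones.

*Second,* flatness improves. If the set is close to a hyperplane at one small scale, the same quantity grows like a power of the inverse scale. This gives $C^{1,\alpha}$ regularity, even when the density is only continuous.

*Third,* no singular cone in three variables can occur. Maximality forces a certain second moment of the cone to be at least $4/9$, while self-consistency forces it to be at most $10/27$.

Together these answer the existence question for surfaces in $\mathbb R^3$, with two qualifications: smooth means $C^{1,\alpha}$ rather than $C^\infty$, and we do not prove connectedness. We do not treat codimension two or more.

Section 2 discusses earlier work and Section 3 states the main theorem. Section 4 constructs the surface. Sections 5 and 6 study flat points and cones. Section 7 gives applications and Section 8 concludes. Proofs are in the Appendix.

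## 2. Literature Review

Tarpey and Flury (1996) develop self-consistency in general. Duchamp and Stuetzle (1996a,b) show that planar principal curves are saddle points, derive a differential equation for them, and solve it for uniform laws on rectangles and annuli. Beinert et al. (2021) extend the equation to curves in $\mathbb R^d$. We know of no published existence theorem for smooth principal surfaces of general densities.

Much later work obtains existence by changing the definition, through a length constraint (Kégl et al., 2000) or a penalty (Smola et al., 2001; Meng and Eloyan, 2021; Meng and Perez, 2026). Kirov and Slepčev (2017) also allow several components. Such changes can destroy the defining property: Delattre and Fischer (2020) prove that an optimal curve with an active length constraint is never self-consistent.

Maximizing the variance of Lipschitz functions is a classical problem in concentration of measure (Bobkov and Houdré, 1996; Alon, Boppana and Spencer, 1998). Its link with signed distances appears in the latter paper and in Nakajima and Shioya (2019). Bungert, Korolev and Burger (2020) study a Dirichlet analogue.

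We use the needle decomposition of Klartag (2017). Our regularity argument follows the plan developed for minimal surfaces (Simons, 1968; Federer, 1970; Giusti, 1984), although the functional here is nonlocal and the estimates are different. Kramkov and Xu (2022) and Malamud and Schrimpf (2021) use two-point inequalities for an indefinite quadratic form to confine a self-consistent support to a Lipschitz graph. We use that device in Appendix D, for the form $|x|^2-t^2$ on the graph of a signed distance.

## 3. Model

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, with density $p$.

**Assumption 1.** $E|X|^2<\infty$, and there is an open convex set $\Omega$ with $P(X\in\Omega)=1$ on which $p$ is continuous and positive.

The case $\Omega=\mathbb R^d$ is allowed. Almost every $x$ has a unique nearest point $\pi(x)$ in a given nonempty closed set.

**Definition 1.** A set $\Gamma\subset\Omega$, closed in $\Omega$, is *self-consistent* if $X$ almost surely has a unique nearest point $\pi(X)$ in $\Gamma$ and
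$$E[X\mid\pi(X)]=\pi(X).$$
It is a *principal hypersurface* if it is also an embedded $C^1$ hypersurface without boundary.

**Theorem 1 (Principal surfaces exist).** *Under Assumption 1 there are a self-consistent set $\Gamma$ and a relatively closed subset $S\subset\Gamma$ such that:*

- *$\Gamma\setminus S$ is an embedded $C^{1,\alpha}$ hypersurface, where $\alpha>0$ depends only on $d$.*
- *If $d\le3$, then $S$ is empty, so $\Gamma$ is a principal hypersurface.*
- *If $d\ge4$, then $\dim_H S\le d-4$ and $P(\pi(X)\in S)=0$.*

Below, $c$ and $C$ denote positive constants. They depend only on $d$, except in Appendix E.

## 4. Extremal Functions

A *signed distance* is a $1$-Lipschitz function $g$ with nonempty zero set $Z(g)$ such that $|g|=\operatorname{dist}(\cdot,Z(g))$. When a signed distance is under discussion, $\pi$ is the projection onto its zero set.

**Proposition 1 (Maximal variance implies self-consistency).** *Some $1$-Lipschitz $f$ with $Ef(X)=0$ maximizes $\operatorname{Var}f(X)$ among $1$-Lipschitz functions. After modification outside $\Omega$, every such $f$ is a signed distance. Moreover $\pi(X)\in\Omega$ almost surely, and for every bounded Borel vector field $\xi$,*
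$$\int (x-\pi(x))\cdot\xi(\pi(x))\,p(x)\,dx=0.\tag{1}$$

Fix such an $f$ and put $\Gamma=Z(f)\cap\Omega$. By (1), $\Gamma$ is self-consistent. We prove Theorem 1 for this set.

The set $\Gamma$ is the nonlinear counterpart of the hyperplane orthogonal to the first principal component. Its residual $E|X-\pi(X)|^2=\operatorname{Var}f(X)$ is at least the top eigenvalue of $\operatorname{Cov}X$. Thus self-consistency is not obtained by filling space.

The points projecting to a typical $z\in\Gamma$ form a segment, which we call its *needle*. Since $z$ is the mean of its needle, neither side can be much shorter than the other.

**Lemma 1 (Needles are two-sided).** *There is $c_0=c_0(d)\in(0,1)$ with the following property. Let $z\in\Gamma$, $|N|=1$ and $|f(z+tN)|=t>0$. Suppose that $\sup p\le2\inf p$ on a neighborhood of $\bar B(z,t)$ in $\Omega$. Then*
$$f(z-c_0tN)=-c_0f(z+tN).\tag{2}$$

A long two-sided needle forces flatness. If $g$ is $1$-Lipschitz and $g(z\pm\ell N)=\pm\ell$, then
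$$|g(x)-(x-z)\cdot N|\le\frac{|x-z|^2}{2\ell}\qquad\text{for all }x.\tag{3}$$
Indeed, $g(x)\ge\ell-|x-z-\ell N|$ and $|v|\le(|v|^2+\ell^2)/(2\ell)$. The upper bound is symmetric.

Call $y\in\Gamma$ *regular* if $f$ is differentiable at $y$ with $|\nabla f(y)|=1$. Let $S$ be the set of the remaining points of $\Gamma$.

## 5. Monotonicity and Flatness

Let $g$ be a signed distance with $g(0)=0$. Define
$$w(x)=\frac{|x|^2-g(x)^2}{2}=\max_{z\in Z(g)}\Big(x\cdot z-\frac{|z|^2}{2}\Big),\qquad q=\frac{|\pi|^2}{2},\qquad h=(x-\pi)\cdot\pi .$$
The function $w$ is convex, $0\le w\le|x|^2/2$, and almost everywhere
$$\nabla w=\pi,\qquad w=q+h,\qquad x\cdot\nabla w=2w-h.$$
In particular, $h$ vanishes almost everywhere exactly when $g$ is positively homogeneous of degree one. We then call $g$ a *cone*.

Put $\varphi(s)=(1-s)_+$ and $\Psi(s)=(1-s)_+^2/2$, and set
$$V(R)=R^{-d}\int\Psi(w/R^2)\,dx,\qquad D(R)=R^{-d-2}\int\big|\varphi(w/R^2)-\varphi(q/R^2)\big|\,|h|\,dx .$$

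**Lemma 2 (Monotonicity formula).** *If $\{w\le R^2\}$ and $\{q\le R^2\}$ are bounded, then*
$$RV'(R)=-D(R)+R^{-d-2}\int\varphi(q/R^2)\,h\,dx.\tag{4}$$

The last integral has the form (1) with $p\equiv1$. So for a set that is self-consistent for Lebesgue measure, $V$ increases as the scale decreases. Near a hyperplane we show that $D$ is comparable to $V$, which yields the next result.

**Theorem 2 (Flat points are smooth).** *There are $\delta,\alpha>0$, depending only on $d$, with the following property. Suppose that $y\in\Gamma$, $B(y,\rho)\subset\Omega$, and for some unit vector $N$,*
$$|p(x)/p(y)-1|\le\delta,\qquad|f(x)-(x-y)\cdot N|\le\delta\rho\qquad\text{on }B(y,\rho).$$
*Then, near $y$, every point of $\Gamma$ is regular and $\Gamma$ is a $C^{1,\alpha}$ graph.*

## 6. Tangent Cones

Fix $y_0\in\Gamma$. Let $\mathcal T$ be the set of locally uniform limits of $f(y_n+r_n\,\cdot)/r_n$, where $y_n\in\Gamma$, $y_n\to y_0$ and $r_n\to0$. Its members are signed distances vanishing at $0$. By Arzelà–Ascoli and a diagonal argument, $\mathcal T$ is compact. It is closed under $g\mapsto g(y+r\,\cdot)/r$ for $y\in Z(g)$ and $r>0$.

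**Lemma 3 (Properties of limits).** *Every $g\in\mathcal T$ satisfies the following.*

- **(A1)** *Identity (2) holds for $g$ whenever $z\in Z(g)$ and $|g(z+tN)|=t$.*
- **(A2)** *If $g$ is not linear, then the points having a nearest zero in a given bounded set form a bounded set. Moreover (1) holds with $p\equiv1$ for bounded Borel $\xi$ of compact support.*
- **(A3)** *If $k$ is $1$-Lipschitz and equals $g$ outside a compact set, then $\int(k^2-g^2)\le0$.*
- **(A4)** *$Z(g)$ has Lebesgue measure zero.*

**Theorem 3 (No singular cones in three variables).** *A cone that satisfies (A1)–(A4) and depends on at most three orthonormal coordinates is linear.*

To prove this, suppose that $g$ is such a cone and is not linear. If $d=2$, add a dummy coordinate; this preserves (A1)–(A4) by Fubini's theorem. Viewed as a function on $\mathbb R^3$, $g$ still satisfies (A1), (A2) and (A4).

On $\mathbb R^3$ put $r(x)=|\pi(x)|$. Then
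$$r(x)^2=|x|^2-g(x)^2,\qquad r(x)=\max\{(x\cdot y)_+:y\in Z(g),\ |y|=1\}.$$
The set $\{r\le1\}$ is bounded by (A2). Draw $x$ uniformly from it and write
$$x/r(x)=y+\tau N,\qquad y=\pi(x)/r(x),\quad\tau=g(x)/r(x),\quad N=\nabla g(x).$$
Here $y$ and $N$ are orthonormal. The following two statements contradict each other, which proves Theorem 3.

**Proposition 2 (Self-consistency makes needles short).** *There is $e\in\mathbb R^3$ with $E[\tau^2(1-e\cdot N)^2]\le10/27$.*

**Proposition 3 (Maximality makes needles long).** *For every $e\in\mathbb R^3$, $E[\tau^2(1-e\cdot N)^2]\ge4/9$.*

The factor $1-e\cdot N$ is the normal speed obtained by changing the level of $g$ and translating it at the same time. The translation absorbs any asymmetry of the cone.

## 7. Applications

In $\mathbb R^3$, Theorem 1 gives a principal surface for every log-concave density, including the uniform law on any convex body. It also applies to every square-integrable signal observed in nondegenerate Gaussian noise, at any noise level.

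These surfaces are limits of a sample procedure, although we make no claim about its running time.

**Corollary 1 (Sample limits).** *Let $d\le3$. Let $f_n$ maximize the variance of an i.i.d. sample of size $n$ among $1$-Lipschitz functions on $\mathbb R^d$ with sample mean zero. Almost surely, every subsequence has a further subsequence along which $Z(f_n)\cap\Omega$ converges to a principal hypersurface, in the Kuratowski sense in $\Omega$.*

## 8. Conclusion

In three dimensions, exact self-consistency is compatible with an embedded surface for every density satisfying Assumption 1. Three questions remain. We do not know whether $d-4$ is the optimal bound on the singular set, whether a connected principal surface always exists, or whether a comparable theorem holds in higher codimension.

---

## Appendix

### A. Proofs for Section 4

We use Theorems 1.4 and 1.5 of Klartag (2017) for Lebesgue measure, in the following form.

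> Let $F$ satisfy $\int(1+|x|)|F|<\infty$ and $\int F=0$. Let $u$ maximize $\int uF$ among $1$-Lipschitz functions. There are disjoint open segments $I$, possibly unbounded, with unit-speed parametrizations $\gamma_I$ such that $u(\gamma_I(t))=t$. The function $F$ vanishes almost everywhere outside their union. Lebesgue measure on their union is a mixture of measures $J_I(t)\,dt$ on the segments. For almost every $I$, the function $J_I^{1/(d-1)}$ is positive and concave, and $\int F(\gamma_I(t))J_I(t)\,dt=0$.

**Proof of Proposition 1.** Normalize a maximizing sequence to vanish at $0$. Arzelà–Ascoli and dominated convergence give a maximizer $f$, which we center. For every $1$-Lipschitz $u$,
$$\int ufp=\operatorname{Cov}(u(X),f(X))\le\operatorname{Var}f(X)=\int f^2p .$$
So the quoted theorem applies with $F=fp$ and $u=f$. For almost every segment,
$$\int t\,p(\gamma_I(t))J_I(t)\,dt=0.\tag{5}$$

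A segment carrying probability therefore meets $\Omega$ at both positive and negative values of $t$. It contains $\gamma_I(0)\in Z(f)$, and this point lies in $\Omega$ by convexity. As $f$ is $1$-Lipschitz, $\gamma_I(0)$ is a nearest zero to every point of $I$. Hence $|f|=\operatorname{dist}(\cdot,Z(f))$ almost everywhere on $\Omega$, and so everywhere on $\Omega$.

Replace $f$ by $\operatorname{sgn}(f)\operatorname{dist}(\cdot,Z(f))$. This function is $1$-Lipschitz and unchanged on $\Omega$, so the preceding argument applies to it. On a segment carrying probability, $\pi=\gamma_I(0)$ and $x-\pi=t\gamma_I'$. Thus (5) gives (1). ∎

**Proof of Lemma 1.** Assume $f(z+tN)=t$; the other sign is symmetric.

First consider a segment satisfying (5), with $\gamma_I(0)=z$, direction $N$, and parameter interval $(-a,b)$, where $b\ge t$. Normalize $J_I(0)=1$. By concavity,
$$J_I(s)\ge(1-s/t)^{d-1}\quad(0\le s<t),\qquad J_I(-s)\le(1+s/t)^{d-1}\quad(0\le s<a).$$
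If $a<t$, then (5) and the bound on $p$ give $t^2/(d(d+1))\le2^{d-1}a^2$. So in all cases $a>c_0t$, where $c_0=(2^dd(d+1))^{-1/2}$.

In general, for $0<t'<t$ the point $z+t'N$ has $z$ as its only nearest zero. Approximate it by points on segments satisfying (5). Their nearest zeros converge to $z$, so (2) holds with $t'$ in place of $t$. Let $t'\uparrow t$. ∎

### B. Proofs for Section 5

**Proof of Lemma 2.** By scaling take $R=1$. Then $V'(1)=-d\int\Psi(w)+2\int w\varphi(w)$. Integrating the divergence of $x\Psi(w)$ gives
$$d\int\Psi(w)=\int\varphi(w)(2w-h).$$
Thus $V'(1)=\int\varphi(w)h$. Since $\varphi$ is nonincreasing and $h=w-q$, we have $\int(\varphi(w)-\varphi(q))h=-D(1)$. ∎

**Proof of Theorem 2.** Rescale and rotate so that $|p-1|\le\delta$ and $|f-x_d|\le10\delta$ on $B(0,10)$. Here $p$ has been multiplied by a constant, which does not affect (1) or Lemma 1.

Fix any point of $\Gamma\cap B(0,1)$ and move the origin there. For $R\le1/2$ define the nondecreasing function
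$$L(R)=\sup\{|x-z|:\ z\text{ is a nearest zero to }x,\ |z|\le2R\},$$
and put $\bar L=\min(L,1)$. Lemma 1 applies to all segments used below.

*Step 1: geometry.* Choose $x_0$ with a nearest zero $z_0$ such that $|z_0|\le2R$ and $|x_0-z_0|=\bar L(R)$. If $\bar L(R)>0$, Lemma 1 and (3), applied at $x$ and at $0$, give a unit vector $N$ with
$$|f(x)-x\cdot N|\le C\,\frac{R^2+|x|^2}{\bar L(R)}\qquad\text{for all }x.\tag{6}$$

If $z$ is a nearest zero to $x/2$, then $w(x)\ge2w(x/2)+|z|^2/2\ge|z|^2/2$. Hence
$$w(x)\le R^2\quad\Longrightarrow\quad|x|\le2L(R)+4R.\tag{7}$$

Next let $z$ be a nearest zero to $x$, with $|z|\le2R$ and $|x-z|\le1$. By Lemma 1, $z$ is also a nearest zero to $z-c_0(x-z)$. Since $w\ge0$ at that point, $(x-z)\cdot z\le|z|^2/(2c_0)$. Therefore
$$w(x)\le CR^2.\tag{8}$$

By (8), the convex set $\{w\le R^2/2\}$ contains $x_0/C$. It also contains $B(0,R)$. With (7), this yields
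$$c\,\bar L(R)/R\le V(R)\le C(1+L(R)/R)^d.\tag{9}$$

*Step 2: a differential inequality.* We claim that there are $\Lambda\ge4$ and $\beta\in(0,1)$ such that, for small $\delta$,
$$\Lambda R\le L(R)\le1\quad\Longrightarrow\quad RV'(R)\le-\beta V(R).\tag{10}$$

Dilate so that $R=1$, and write $L\ge\Lambda$ for the dilated length. Let $A=\{w\le1\}\cup\{q\le1\}$. By (8) and convexity, $A\subset\{w\le C\}\subset2C\{w\le1/2\}$, so $|A|\le CV$. By (7), $|x|\le3L$ on $A$. On $\{q\le1\}$ we have $|h|\le C$ and $|p-1|\le\delta$.

Apply (1) with $\xi(z)=\varphi(|z|^2/2)z$. Then (4) gives
$$V'\le-D+C\delta V.\tag{11}$$

Let $n(x)=x\cdot N$, with $N$ from (6). Since $f(\pi)=0$,
$$|n(\pi)|\le C(1+q)/L.$$
Integrating $\partial_N(n\Psi(w))$ gives
$$V=\int\varphi(w)\,n(x)\,n(\pi).$$
On the other hand, (1) with $\xi(z)=\varphi(|z|^2/2)n(z)N$ gives
$$\int\varphi(q)\,n(x)n(\pi)=\int\varphi(q)\,n(\pi)^2+\int\varphi(q)\,n(x-\pi)n(\pi)(1-p)\le C(\Lambda^{-2}+\delta)V.$$
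Subtracting, for large $\Lambda$ and small $\delta$ we obtain
$$V\le C\int_A|\varphi(w)-\varphi(q)|\,(1+q).$$

On $A\cap\{q\ge2\}$ we have $1+q\le3|h|$, so this part of the integral is at most $3D$. On the rest of $A$, use $|\varphi(w)-\varphi(q)|\le|h|$ and Cauchy–Schwarz to get the bound $3\sqrt{|A|D}$. Hence
$$V\le C\big(D+\sqrt{VD}\big).$$
It follows that $D\ge2\beta V$ for some $\beta=\beta(d)\in(0,1)$. Decreasing $\delta$ if necessary, (11) proves (10).

*Step 3: iteration.* By (9) there is $V_*=V_*(d)$ such that $V(R)>V_*$ implies $L(R)\ge\Lambda R$. Fix $R_0\le1/2$ with $c/R_0>V_*$, where $c$ is the constant in (9).

The flatness hypothesis shows that $|f(2e_d)|>1$ and that a nearest zero to $2e_d$ has norm at most $C\sqrt\delta$. So $L(R_0)>1$ when $\delta$ is small. Let $R_1=\inf\{R:L(R)>1\}\le R_0$.

Suppose $R_1>0$. By (7) and convexity, all sublevel sets of $w$ are bounded, so $V$ is finite and $C^1$. By (9) and continuity, $V(R_1)\ge c/R_1>V_*$. As $R$ decreases from $R_1$, (10) keeps $V$ above $V_*$ and gives
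$$V(R)\ge(R_1/R)^\beta\,c/R_1\ge cR^{-\beta}.$$
Using (9) and $L(R)\ge\Lambda R$, we conclude that
$$\bar L(R)\ge cR^{1-\alpha}\qquad(R\le R_0),\qquad\alpha=\beta/d.$$
This bound is trivial for $R>R_1$, so it also holds if $R_1=0$.

*Step 4: the graph.* Return to the coordinates fixed at the start. By (6), for each $y\in\Gamma\cap B(0,1)$ and $R\le R_0$ there is a unit vector $N_{y,R}$ with
$$|f(x)-(x-y)\cdot N_{y,R}|\le CR^{1+\alpha}\qquad\text{on }B(y,R).$$
Comparing dyadic scales shows that $N_{y,R}$ has a limit $N_y$ as $R\to0$, and
$$|f(x)-(x-y)\cdot N_y|\le C|x-y|^{1+\alpha}.$$
Thus $y$ is regular. Comparing these expansions at two points gives $|N_y-N_{y'}|\le C|y-y'|^\alpha$.

In a small cylinder around $y$, each line parallel to $N_y$ meets $\Gamma$, because $f$ changes sign along it. It does so only once, because chords of $\Gamma$ there are nearly orthogonal to $N_y$. Hence $\Gamma$ is a graph with $\alpha$-Hölder normal. ∎

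### C. Proof of Lemma 3

Write $g=\lim f_n$, where $f_n=f(y_n+r_n\,\cdot)/r_n$. The densities $p(y_n+r_n\,\cdot)$ converge locally uniformly to $p(y_0)>0$. Nearest zeros of $f_n$ converge to the nearest zero of $g$ whenever the latter is unique.

*(A1).* Apply Lemma 1 to $f_n$ at the point $z+t'N$, where $t'<t$, and a nearest zero of that point. Pass to the limit and let $t'\uparrow t$.

*(A2).* Suppose that points $x_n\to\infty$ have bounded nearest zeros, either for $f_n$ along a subsequence or for $g$. In the limit we obtain $z$ and $N$ with $|g(z+tN)|=t$ for all $t\ge0$. By (A1) and (3) with $\ell\to\infty$, $g$ is linear.

For nonlinear $g$ and continuous $\xi$ of compact support, the integrands in the rescaled identity (1) therefore have uniformly bounded support. Dominated convergence gives (1) for $g$ with $p\equiv1$. It extends to Borel $\xi$ because it states that a locally finite vector measure vanishes.

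*(A3).* Take a ball $B$ containing the compact set in its interior, and let $\varepsilon_n=\sup_B|f_n-g|$. Define
$$k_n=\max\{k-\varepsilon_n,\min\{f_n,k+\varepsilon_n\}\}\ \text{ on }B,\qquad k_n=f_n\ \text{ elsewhere}.$$
Then $k_n=f_n$ near $\partial B$, so $k_n$ is $1$-Lipschitz. Scaling it back gives a competitor for $f$ whose variance exceeds that of $f$ by
$$r_n^{d+2}\Big(p(y_0)\int(k^2-g^2)+o(1)\Big)-O(r_n^{2d+2}).$$
The last term is the squared mean. Maximality of $f$ proves (A3).

*(A4).* Rescaling $g$ at a Lebesgue density point of $Z(g)$ would put the zero function in $\mathcal T$. That function violates (A3). ∎

### D. Proof of Proposition 2

By (A1), (A2) and (3), almost surely $N=\nabla g(y)$ and the needle through $y$ is $\{y+tN:-a\le t\le b\}$, where $a=a(y)$ and $b=b(y)$ are positive and uniformly bounded. By (A2), $E[\tau\mid y]=0$. Put $m=E[\tau^2\mid y]$.

*Step 1: the conditional density of $\tau$ is affine.* For positive rationals $a_0,b_0$, let $\Sigma$ be the compact set of unit vectors $y\in Z(g)$ having a needle with $a\ge a_0$ and $b\ge b_0$. Take $y,y'\in\Sigma$ and $t\in(-a_0,b_0)$. Put $\eta=\min(t+a_0,b_0-t)$ and $v=y-y'+t(N-N')$.

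The Lipschitz property of $g$ gives $|v\pm\eta(N+N')|\ge2\eta$. Squaring and adding,
$$\eta|N-N'|\le|y-y'+t(N-N')|.\tag{12}$$
With $t=0$, this shows that $N$ is Lipschitz on $\Sigma$. By (3), both $(y'-y)\cdot N$ and $(y'-y)\cdot y$ are $O(|y'-y|^2)$. So $\Sigma$ lies locally in a Lipschitz curve, with tangent $T=y\times N$ at almost every point of $\Sigma$.

Differentiating $|N|=1$ and $N\cdot y=0$ shows that the arclength derivative of $N$ is $-\kappa T$ for a scalar $\kappa$. By (12), $\eta|\kappa|\le|1-\kappa t|$. Hence $1-\kappa t$ does not vanish on $(-a_0,b_0)$. Varying $a_0$ and $b_0$, it is positive on $(-a,b)$.

The map $(r,y,t)\mapsto r(y+tN)$ is injective for $t\in(-a,b)$ and has Jacobian $r^2(1-\kappa t)$. By the area formula, needle endpoints form a null set, and given $y$ the variable $\tau$ has density proportional to $1-\kappa t$ on $(-a,b)$.

Write $\ell=(a+b)/2$, $s=(b-a)/(a+b)$ and $\tau=\ell(\zeta+s)$. Then $\zeta$ has an affine density on $(-1,1)$ and mean $-s$. That density is $(1-3s\zeta)/2$, and therefore
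$$|s|\le\tfrac13,\qquad m=\ell^2\big(\tfrac13-s^2\big)\le\tfrac13ab.\tag{13}$$

*Step 2: a pointwise bound.* If $r(\theta)=r(\theta')=1$, then $|\theta|^2=1+g(\theta)^2$, and likewise for $\theta'$. So the inequality $|\theta-\theta'|^2\ge(g(\theta)-g(\theta'))^2$ reads
$$1-\theta\cdot\theta'+g(\theta)g(\theta')\ge0.\tag{14}$$

Here $w=r^2/2$ and $\nabla w=ry$. Integration by parts gives
$$\int\nabla w\,e^{-w}=0,\qquad\int x\otimes\nabla w\,e^{-w}=I\int e^{-w}.$$
By homogeneity, Lebesgue measure is proportional to the product of $r^2dr$ and the law of $x/r$. Since $E[\tau\mid y]=0$, it follows that $Ey=0$ and $E[y\otimes y]=I/3$.

Fix a needle and let $y'$ be an independent copy of $y$. By (14), both $1-y'\cdot(y+bN)$ and $1-y'\cdot(y-aN)$ are nonnegative. As in the classical bound for John's ellipsoid, take the expectation of their product. It equals $4/3-ab/3$. With (13),
$$m\le4/3.\tag{15}$$

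*Step 3: averaging over pairs.* Put $\sigma^2=Em>0$, $e=E[mN]/\sigma^2$ and $\omega=m/\ell$. Define
$$Z_+=E[\omega(y+bN)],\qquad Z_-=E[\omega(y-aN)].$$
Then $Z_+-Z_-=2\sigma^2e$, so $-Z_+\cdot Z_-\le\sigma^4|e|^2$.

Apply (14) to the positive end of one needle and the negative end of an independent one. Multiply by their weights $\omega$ and take expectations:
$$(E\omega)^2-Z_+\cdot Z_-\ \ge\ E[\omega b]\,E[\omega a]=\sigma^4-(E[ms])^2 .$$
By Cauchy–Schwarz,
$$\sigma^4(1-|e|^2)\le(E[m/\ell])^2+(E[ms])^2\le\sigma^2\,E\big[m/\ell^2+ms^2\big].$$
By (13) and (15),
$$m/\ell^2+ms^2\le\tfrac13-s^2+\tfrac43s^2\le\tfrac{10}{27}.$$
Finally,
$$E[\tau^2(1-e\cdot N)^2]=\sigma^2-2\sigma^2|e|^2+E[m(e\cdot N)^2]\le\sigma^2(1-|e|^2)\le\tfrac{10}{27}.\qquad∎$$

### E. Proof of Proposition 3

Constants here may depend on $g$, $e$ and the test functions. Write $x=(x',x'')\in\mathbb R^3\times\mathbb R^{d-3}$, and regard $e$ as a vector in the first factor. Let
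$$U(x)=u(r(x'))\,\chi(x''),\qquad u\in C_c^\infty(0,\infty),\quad\chi\in C_c^\infty(\mathbb R^{d-3}),$$
with $\chi=1$ if $d=3$. Then $U$ is Lipschitz with compact support. Both $U$ and $\nabla U$ are constant along needles, and $\nabla U\cdot\nabla g=0$ almost everywhere.

*Step 1: an almost admissible competitor.* For small $\varepsilon>0$, the map $T(z)=z+\varepsilon U(z)e$ is bi-Lipschitz. Define $G$ by $G\circ T=g+\varepsilon U$. The chain rule gives
$$\nabla G\circ T=\nabla g+\varepsilon\,\frac{1-e\cdot\nabla g}{1+\varepsilon e\cdot\nabla U}\,\nabla U .$$
Thus
$$|\nabla G\circ T|^2\le1+\varepsilon^2\lambda+C\varepsilon^3,\qquad\lambda=(1-e\cdot\nabla g)^2|\nabla U|^2.\tag{16}$$

By (A2), $g$ is orthogonal to every bounded compactly supported function that is constant along needles. Also $\int g^2\,e\cdot\nabla U=-2\int gU\,e\cdot\nabla g=0$. Changing variables, we get
$$\int(G^2-g^2)=\int\big[(g+\varepsilon U)^2(1+\varepsilon e\cdot\nabla U)-g^2\big]=\varepsilon^2\int U^2+O(\varepsilon^3).\tag{17}$$

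*Step 2: restoring the Lipschitz constraint.* Let $k=\operatorname{sgn}(G)\operatorname{dist}(\cdot,\{G=0\})$, which is $1$-Lipschitz. Since $|g|\le Cr$, there is $\vartheta<1$ with $|g(x)|\le\vartheta|x|$. The zero sets of $G$ and $g$ differ only within a fixed bounded set. Hence $k=G=g$ outside a fixed ball.

Take $z\notin Z(g)$ with a unique nearest zero $\pi(z)$. Since $g$ changes sign at $\pi(z)$, the nearest zeros of $G$ to $T(z)$ converge to $\pi(z)$ as $\varepsilon\to0$.

Every point of the open segment from $z$ to $\pi(z)$ has the unique nearest zero $\pi(z)$. At such a point, the almost everywhere defined function $\lambda$ is continuous with value $\lambda(z)$. Integrate the local Lipschitz constant of $G$ along the segment from $T(z)$ to a nearest zero of $G$. By (16) and bounded convergence,
$$k(Tz)^2\ge G(Tz)^2\big(1-\varepsilon^2\lambda(z)-o(\varepsilon^2)\big).$$
Inequality (16) also gives the uniform bound $k^2\ge(1-C\varepsilon^2)G^2$. Fatou's lemma therefore yields
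$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\int(k^2-G^2)\ge-\int g^2\lambda .$$
Together with (17) and (A3), this gives
$$\int U^2\le\int g^2(1-e\cdot\nabla g)^2|\nabla U|^2.$$

*Step 3: the radial test function.* If $d>3$, replace $\chi$ by $\chi(\cdot/M)$ and let $M\to\infty$. In the coordinates $(r,y,\tau)$ we obtain
$$\int_0^\infty u^2r^2\,dr\le E[\tau^2(1-e\cdot N)^2]\int_0^\infty (u')^2r^4\,dr .$$
For $u(r)=r^{-3/2}v(\log r)$, the two integrals equal $\int v^2$ and $\int\big((v')^2+\tfrac94v^2\big)$. Taking ever wider bumps $v$ proves the claim. ∎

### F. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** A regular point satisfies the hypothesis of Theorem 2 at small scales. Hence $S$ is relatively closed and $\Gamma\setminus S$ is a $C^{1,\alpha}$ hypersurface.

For $g\in\mathcal T$, let $S(g)$ be the set of $y\in Z(g)$ such that
$$\sup_{B(y,R)}|g(x)-(x-y)\cdot N|\ge\delta R\qquad\text{for all }R>0\text{ and }|N|=1.$$
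This condition is invariant under rescaling and closed under convergence of $g$ and $y$. It fails everywhere for a linear $g$. By Theorem 2, limits of rescaled points of $S$ belong to $S(g)$.

*Blow-ups at points of $S(g)$ are cones.* Suppose $0\in S(g)$. By (A1) and (3), the length $L(R)$ of Appendix B, defined for $g$, is at most $CR$ for all $R$. By (7), $\{w\le R^2\}\subset B(0,CR)$, so $V$ is bounded. By Lemma 2 and (A2), $V$ is monotone, so it has a finite limit at $0$.

Any subsequential limit $\tilde g$ of $g(r\,\cdot)/r$ as $r\to0$ therefore has constant $V$. It is not linear, because $0\in S(\tilde g)$. Lemma 2 gives $D\equiv0$ for $\tilde g$. Hence $h=0$ almost everywhere, and $\tilde g$ is a cone.

If $d\le3$, a point $y_0\in S$ would thus produce a nonlinear cone in $\mathcal T$. This contradicts Theorem 3, so $S=\emptyset$.

*Dimension reduction.* Let $d\ge4$, and suppose that $\mathcal H^s(S)>0$ for some $s>d-4$. We use two standard facts about the Hausdorff content $\mathcal H^s_\infty$ (Federer, 1970; Giusti, 1984, Chapter 11). A set has positive upper $\mathcal H^s_\infty$-density at $\mathcal H^s$-almost all of its points. Also, $\mathcal H^s_\infty$ is upper semicontinuous under Hausdorff convergence of compact sets.

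Blowing up at such a density point gives $g\in\mathcal T$ with $\mathcal H^s(S(g))>0$. A second such blow-up makes $g$ a cone.

If the subspace of translations leaving $g$ invariant has dimension at most $d-4$, it is $\mathcal H^s$-null. We can then blow up at a density point $y$ outside it. The resulting cone still has $\mathcal H^s(S(g))>0$ and retains the earlier invariances. By homogeneity of $g$, it is also invariant along $y$.

After finitely many steps we reach a nonlinear cone depending on at most three coordinates, contradicting Theorem 3. Hence $\dim_HS\le d-4$.

In particular, $\Gamma$ is Lebesgue-null. By the proof of Proposition 1, $\pi(X)$ almost surely has a two-sided needle. By (3), it is then regular. ∎

**Proof of Corollary 1.** Almost surely, the empirical law converges to the law of $X$ in the Wasserstein distance $W_2$. Means and standard deviations of $1$-Lipschitz functions then converge uniformly. So the centered functions $f_n$ are locally bounded, and each locally uniform subsequential limit is a maximizer $f$ as in Proposition 1.

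Its zero set in $\Omega$ is a principal hypersurface. Limits of zeros of $f_n$ are zeros of $f$. Conversely, every point of $\Gamma$ is regular, so $f$ changes sign there, and the point is a limit of zeros of $f_n$. ∎
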